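# Reward Poisoning by Contagion: A Square-Root Law for Offline Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline multi-agent reinforcement learning (MARL), an attacker can force a target policy by poisoning rewards until that policy is dominant. With $n$ learners and $A$ actions each, this can require changing a constant fraction of the dataset. We show that learners who act on noisy local observations are exponentially more vulnerable. Under ordinary measurement noise, changing about an $A^{-n/2}$ fraction of the rewards makes any target the unique Nash, correlated and coarse correlated equilibrium, whatever the original rewards. The attack never reads the rewards, and it extends to Markov Games with uncertainty-aware learners. We also give an exact formula for the worst-case attack cost under every observation structure, and show that no structure improves on the square root. The exponent is unchanged for correlated equilibrium learners and, on an explicit instance, for Nash learners. Finally, we show how making observations public or weakly correlated limits the attacker.

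## 1 Introduction

In offline MARL, several agents learn policies from a fixed dataset, so whoever can edit the recorded rewards can influence how the agents behave. Wu et al. (2023) showed how to install an arbitrary target policy as a Markov perfect dominant strategy equilibrium. Their attack assumes very little about the learners, but it is expensive. On some datasets it must change at least $nA^{n-1}$ of the $nA^n$ reward entries in every state. They interpret this cost as the price of assuming so little.

This suggests that reliable control of many agents requires large and therefore visible corruption. We show that this conclusion depends on all agents observing exactly the same state. Vehicles, robots and traders usually see slightly different measurements of it. An agent is then unsure how its measurement ranks among those of the others, and the attacker can exploit this uncertainty.

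The attacker makes the target dominant at a few rare observations. Elsewhere it changes an agent's reward only when about half of the agents, all with smaller measurements, already follow the target. Such joint actions are exponentially rare in the data. Nevertheless, the target spreads from each observation to the next until nothing else is rational.

### 1.1 Our Contributions

We measure cost as the $L^1$ change per record, in units of the reward range. Let $\eta\in(0,1)$ be the learners' tolerance in the same units. For uniformly explored data and fixed $A$ and $\eta$, we prove the following worst-case costs. The staggered sensors in the table are explicit and use $O(n^3\log A)$ states.

| The target is made | Public state | Staggered sensors | Lower bound for all sensors |
|---|---|---|---|
| dominant | $\Theta(n)$ | $\Theta(n)$ | $\Omega(n)$ |
| the unique coarse correlated equilibrium | $\Theta(1)$ | $\Theta(A^{-(1-\eta)n/2})$ | $\Omega(A^{-(1-\eta)n/2})$ |
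| the unique correlated equilibrium | $\Theta(1)$ | $A^{-(1-\eta)n/2+o(n)}$ | $A^{-(1-\eta)n/2-o(n)}$ |
| the unique Nash equilibrium | $\Theta(1)$ | $A^{-(1-\eta)n/2+o(n)}$ | open |

For small $\eta$, the attacker thus touches about the square root of the $A^n$ joint actions in a typical state.

The second row follows from an exact formula that holds for every observation structure (Theorem 6). The attack also works with action-dependent transitions and confidence sets (Theorem 5). Toward defense, we determine how much the attacker can save as a function of the correlation between observations (Theorem 11).

### 1.2 Related Work

**Offline Reward Poisoning:** We take the dataset model, cost and confidence sets from Wu et al. (2023). Wu et al. (2024a,b) install unique Nash equilibria in two-player zero-sum games. For general-sum games, Ma, Wu, and Zhu (2021) and Han et al. (2026) obtain uniqueness through dominant strategies. McMahan et al. (2025) install strict equilibria, which need not be unique. None of these models gives the agents private observations of the state.

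**Contagion and Global Games:** The spread of behavior from rare types through higher-order uncertainty goes back to Rubinstein (1989) and Carlsson and van Damme (1993). Morris and Shin (2003) explain why additive noise gives nearly uniform beliefs about rank. Counting arguments that limit contagion appear in Kajii and Morris (1997), Morris (2000), and Oyama and Takahashi (2020). We use all three ideas.

**Constrained Mechanism Design:** Monderer and Tennenholtz (2004) implement outcomes by changing payoffs, and Segal (2003) and Winter (2004) do so by converting agents one at a time. The closest works to ours are Halac, Lipnowski, and Rappoport (2021) and Morris, Oyama, and Takahashi (2024). They use rank uncertainty for unique implementation in binary-action supermodular games, and our constraints resemble the latter's sequential obedience. We treat arbitrary games and charge for changed data rather than realized payments. The exponential saving and its matching lower bounds are specific to this problem. Sandomirskiy and Wincelberg (2026) characterize the games with a unique coarse correlated equilibrium.

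**Defense against Attacks:** Nika et al. (2026) give corruption-robust algorithms for offline MARL from preference data. We instead ask which observation structures limit the attacker.

## 2 Preliminaries

**Markov Games.** There are $n\ge2$ learners, each with actions $\{0,\dots,A-1\}$, where $A\ge2$. The game has a finite state space $\mathcal S$, horizon $H$, initial distribution $\mu$, transitions $P_h$, and mean rewards $R_{i,h}(s,\mathbf a)\in[-b,b]$ with $b<\infty$.

**Sensors and policies.** Learner $i$ observes only $\phi_i(s)$, where $\phi_i$ is its *sensor*. Measurement noise is modeled as part of the state. The *public* sensors $\phi_i(s)=s$ give the model of Wu et al. (2023).

A *cell* is a pair $v=(i,o)$ with $o\in\phi_i(\mathcal S)$, and we write $s\in v$ if $\phi_i(s)=o$. Each state lies in exactly $n$ cells, so $\sum_v d(v)=n$ for every state distribution $d$. A *decision rule* $\pi$ assigns an action $\pi(v)$ to each cell, and hence a joint action $\pi(s)$ to each state. A policy has one decision rule per period.

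**Offline MARL.** The dataset has $K$ episodes, and thus $KH$ records $(s,\mathbf a,\mathbf r)$ with $\mathbf r\in[-b,b]^n$. The maximum likelihood estimate (MLE) of the game uses empirical mean rewards and empirical transitions. We keep the coverage assumption of Wu et al. (2023).

**Assumption 1** (Full Coverage). Every pair $(s,\mathbf a)$ appears in every period.

### 2.1 Attack Model

The attacker has a target policy $\pi^\dagger$. It replaces the rewards $r^0$ by $r^\dagger$, staying within $[-b,b]$, at cost
$$c=\frac{\|r^\dagger-r^0\|_1}{2bKH}.$$

**Rationality.** Payoffs $Q_i(s,\mathbf a)$ and a state distribution $d$ that is positive on every cell define a *stage game* whose players are the cells. The gain of $v=(i,o)$ from switching to $a'$ is
$$G_v(a',\pi)=\mathbb E_{s\sim d}\big[Q_i(s,(a',\pi(s)_{-i}))-Q_i(s,\pi(s))\mid s\in v\big].$$
Learners may ignore gains below a margin $\iota\in(0,2b)$. We write $\eta=\iota/(2b)$.

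**Definition 1.** A distribution $\sigma$ over decision rules is

- an *$\iota$-coarse correlated equilibrium* ($\iota$-CCE) if $\mathbb E_\sigma[G_v(a',\pi)\mid\pi(v)\ne a']<\iota$ for all $v,a'$;
- an *$\iota$-correlated equilibrium* ($\iota$-CE) if $\mathbb E_\sigma[G_v(a',\pi)\mid\pi(v)=a]<\iota$ for all $v,a,a'$;
- an *$\iota$-Nash equilibrium* ($\iota$-NE) if it is an $\iota$-CE and a product distribution.

Conditions on events of probability zero are omitted.

Deviations are thus evaluated observation by observation, just as Markov equilibria evaluate them state by state. Each class contains the corresponding exact equilibria, and every $\iota$-CE is an $\iota$-CCE. The attack succeeds against a class if the point mass on $\pi^\dagger$ is its only member.

**Definition 2.** The rule $\pi^\dagger$ is *sequentially dominant* if the cells can be ordered so that $G_v(\pi^\dagger(v),\pi)\ge\iota$ whenever $v$ is the first cell at which $\pi$ differs from $\pi^\dagger$. It is *dominant* if this inequality holds at every cell where they differ.

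**Lemma 1.** *A sequentially dominant rule is the unique $\iota$-CCE, $\iota$-CE and $\iota$-NE. It is also the only rule that survives iterated elimination of strictly dominated actions.*

**Uncertainty-aware attack.** A game is *plausible* if its rewards lie in $[-b,b]$ and within $\rho$ of the poisoned MLE, and each transition distribution lies in a given confidence set. These transition sets do not depend on the rewards. The attacker wants to succeed in every plausible game.

## 3 Poisoning Framework

We first explain why dominance is wasteful. We then give the attack for Bandit Games and extend it to Markov Games.

**Suboptimality of the dominant strategy attack.** Suppose five learners round an integer state to grids of width five with different offsets. The cells can be numbered so that state $s$ lies in cells $s,\dots,s+4$. Cell $v$ cannot distinguish the following situations.

| State | $v$ | $v-1$ | $v-2$ | $v-3$ | $v-4$ |
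|---|---|---|---|---|---|
| Learners in earlier cells | 0 | 1 | 2 | 3 | 4 |

Assume that earlier cells play the target. In the last three states, the attacker gives the target an advantage of $2b$ on those records where the earlier learners play it. In the first two states it does nothing, and the target loses at most $2b$.

If the five states are equally likely, the target wins by at least $2b/5$, so $v$ plays it too. In each state, at most an $A^{-2}$ fraction of this learner's uniformly explored records has been touched.

### 3.1 Bandit Game Setting

Let $H=1$, let $\mu$ be positive, and let the learners solve the stage game given by $\mu$ and the MLE rewards. Fix an order of the cells. The *rank* $\ell_i(s)\in\{1,\dots,n\}$ is the position of learner $i$'s cell among the cells containing $s$. A record is *active* for $i$ if every learner of smaller rank plays its target action in that record.

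The attacker chooses the order and weights $x_i(s),y_i(s)\in[0,1]$ to solve
$$
\begin{aligned}
\kappa(\phi,\mu):=\min\;&\sum_s\mu(s)\sum_iA^{-\ell_i(s)}\big(x_i(s)+(A-1)y_i(s)\big)\\
\text{s.t. }\;&\mathbb E_\mu[x_i(s)+y_i(s)\mid s\in v]\ge1+\eta,\quad\forall\,v=(i,o).
\end{aligned}\tag{1}
$$
For a fixed order this is a linear program. The attacker changes $r_i$ only on records active for $i$, where it sets
$$
r_i^\dagger=\begin{cases}r_i+x_i(s)(b-r_i)&\text{if }a_i\text{ is the target action},\\ r_i-y_i(s)(b+r_i)&\text{otherwise.}\end{cases}\tag{2}
$$
We call the dataset *balanced* if each $(s,\mathbf a)$ appears $K\mu(s)A^{-n}$ times.

**Proposition 2.** *For any rewards, any target and any feasible solution of (1), attack (2) makes the target sequentially dominant. On a balanced dataset its cost is at most the objective value.*

The objective decays exponentially in the rank. The attacker therefore wants every cell to consider a large rank likely.

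**Definition 3** (Depth). For a fixed order, $d$ has *depth $k$ outside* $B\subseteq\mathcal S$ if it is positive on every cell, and every cell $v=(i,o)$ not contained in $B$ satisfies
$$d(\ell_i(s)\le k\mid s\in v)\le(1-\eta)/2.$$

If $\mu$ has this property, set $x_i(s)=y_i(s)=1$ when $\ell_i(s)>k$ or $s\in B$, and set both to zero otherwise. We call this the *threshold attack*. It writes only the values $\pm b$ and does not read the original rewards. It is feasible for (1), and summing the geometric series gives
$$\kappa(\phi,\mu)\le2A^{-k}+2\mu(B).\tag{3}$$

Common sensors have depth close to $(1-\eta)n/2$. Call a positive distribution $f$ on $\{1,\dots,T\}$ *$(w,\beta)$-smooth* if $f(t')\le e^\beta f(t)$ whenever $|t-t'|\le w$.

**Proposition 3.** *Order the cells by observed value, breaking ties by learner index.*

*(a) (Staggered sensors.) Let $\mathcal S=\{1,\dots,T\}$ and $\phi_i(s)=\lceil(s-i)/n\rceil$. Every $(n,\beta)$-smooth distribution has depth $\lfloor e^{-\beta}(1-\eta)n/2\rfloor$ outside $\{s<n\}$.*

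*(b) (Additive noise.) Let $s=(\theta,\xi_1,\dots,\xi_n)$ and $\phi_i(s)=\theta+\xi_i$, where $\theta$ has a $(w,\beta)$-smooth law. Let the $\xi_i\in\{0,\dots,w-1\}$ be i.i.d., independent of $\theta$, with all atoms at most $\zeta\le e^{-\beta}(1-\eta)/2$. Then the law of $s$ has depth $\lfloor(e^{-\beta}(1-\eta)/2-\zeta)n\rfloor$ outside $\{\theta<w\text{ or }\theta>T-w+1\}$.*

Part (b) asks that the noise be spread over many values and be small relative to the variation of the measured quantity. Its shape is otherwise arbitrary.

Our *reference instance* has staggered sensors and $\mu(s)\propto(1+n^{-2})^{-|s-T/2|}$, which is $(n,1/n)$-smooth. We take an even $T=O(n^3\log A)$ so that the first $2n$ and last $2n$ states have total mass at most $A^{-n}$. The depth is then at least $(1-\eta)n/2-2$, and (3) gives the following.

**Corollary 4.** *On any balanced dataset for the reference instance, any target can be made sequentially dominant at cost at most $4A^{2-(1-\eta)n/2}$.*

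The first cell in the order must still be made dominant, so the absolute number of changed rewards remains exponential in $n$. The saving is that dominance is paid for only in rare states, rather than throughout the dataset.

### 3.2 Markov Game Setting

With several periods, beliefs depend on earlier play and payoffs depend on later play. We handle beliefs by noting that depth is preserved under mixtures. We handle payoffs by making the target's continuation value nearly constant.

Let $\sigma_1,\dots,\sigma_H$ be distributions over decision rules, sampled independently across periods. They induce state distributions $d_h^\sigma$ and the usual action values $Q_h^\sigma$. We call $\sigma$ a *Markov $\iota$-CCE* if each $\sigma_h$ is an $\iota$-CCE of the stage game $(Q_h^\sigma,d_h^\sigma)$.

The attacker runs the threshold attack in every period. It also sets all rewards to $b$ on records whose entire joint action is the target.

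**Theorem 5.** *Define depth using $\eta=(\iota+(H+1)\rho)/(2b)<1$. Suppose that, for one order and some $p<1$:*

1. *$\mu$ and every plausible $P_h(\cdot\mid s,\mathbf a)$ have depth $k$ outside $B$;*
2. *at each $(h,s)$, any $j$ given learners all play the target in at most a $p^j$ fraction of the records;*
3. *at most an $\varepsilon$ fraction of all records have their state in $B$.*

*Then, for any original rewards, the attack makes $\pi^\dagger$ the unique Markov $\iota$-CCE of every plausible game. Both its cost and the average number of rewards it changes per record are at most*
$$\frac{p^k+\varepsilon}{1-p}+np^n.$$

Uniform exploration gives $p=1/A$. For staggered sensors, condition 1 only needs $\mu$ and the plausible transitions to be smooth. For example, it allows
$$P_h(s'\mid s,\mathbf a)\propto(1+\beta/n)^{-|s'-g_h(s,\mathbf a)|}$$
for arbitrary dynamics $g_h$. An entrywise estimation error of a factor $e^{\pm\beta}$ only changes the smoothness parameter from $\beta$ to $3\beta$.

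All proofs are in the appendix.

## 4 Cost Analysis

We now ask whether a different attack, different sensors, or stronger assumptions on the learners could lower the cost further.

**Overview of results:** We first determine the exact cost and give bounds that hold for all sensors. We then give bounds that depend on the sensors.

**Setup:** We take $H=1$, $\rho=0$ and balanced datasets. The lower bounds carry over to any horizon by making every transition equal to $\mu$, which decouples the periods.

For fixed $(\phi,\mu)$, let $c_{\rm NE}$, $c_{\rm CE}$ and $c_{\rm CCE}$ be the infimum cost of a successful attack, in the worst case over rewards and targets. Define $c_{\rm SD}$ and $c_{\rm D}$ likewise for sequential dominance and dominance. Then
$$c_{\rm NE}\le c_{\rm CE}\le c_{\rm CCE}\le c_{\rm SD}\le c_{\rm D}.$$
The *opposed dataset* is the high-cost example of Wu et al. (2023), repeated in every state. Its target is $0$ in every cell, and $r_i=-b$ if $a_i=0$ and $r_i=b$ otherwise.

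### 4.1 Universal Cost Bounds

Attack (2) is exactly optimal in the worst case.

**Theorem 6.** *For all $\phi$ and $\mu$,*
$$c_{\rm CCE}=c_{\rm SD}=\kappa(\phi,\mu),\qquad c_{\rm D}=\frac{n(1+(A-1)\eta)}{A}.$$
*The opposed dataset attains each of these values.*

The cost of dominance does not depend on the sensors, whereas $\kappa$ varies over an exponential range. Define
$$\kappa_{\min}=\min\Big\{\sum_{\ell=1}^nA^{-\ell}(x_\ell+(A-1)y_\ell):\ x,y\in[0,1]^n,\ \sum_\ell(x_\ell+y_\ell)\ge(1+\eta)n\Big\}.$$

**Theorem 7** (Square-Root Law). *For all $\phi$ and $\mu$,*
$$2A^{-2-(1-\eta)n/2}\le\kappa_{\min}\le\kappa(\phi,\mu)\le\frac{(1+(A-1)\eta)(1-A^{-n})}{A-1}.$$
*Public sensors attain the upper bound. For staggered sensors with uniform $\mu$, $\kappa\to\kappa_{\min}$ as $T\to\infty$.*

Thus the fully observed model is the most expensive one to attack, and rounding with different offsets is asymptotically the cheapest. The reference instance is within a factor $2A^4$ of the minimum.

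An attacker facing CE learners has more options, such as eliminating one action at a time over several passes. These options do not improve the exponent.

**Theorem 8.** *Fix $A$, $\eta$ and $\delta>0$. For all large $n$, and all $\phi$ and $\mu$,*
$$c_{\rm CE}\ge A^{-(1-\eta)n/2-\delta n}.$$
*One state-independent reward function witnesses this bound for all sensors.*

This also bounds every attack based on iterated elimination with margin $\iota$, since an eliminated action cannot appear in an $\iota$-CE. The hard game rewards the learners for playing part of a word from a random code.

Settling for partial control does not help much either.

**Proposition 9.** *Let $0\le\chi\le\frac12-\frac1n$, and let $\phi$ and $\mu$ be arbitrary. Suppose an attack on the opposed dataset leaves at most $\chi n$ learners off target, in expectation, in every exact CCE. Then its cost is at least $A^{-2-(1/2+\chi)n}$.*

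### 4.2 Instance-Dependent Cost Bounds

Assuming Nash play is the strongest of our assumptions on the learners. The exponential gap between public and staggered sensors persists under it.

**Theorem 10.** *(a) For public sensors, $c_{\rm NE}\ge(1+\eta)/A$.*

*(b) Fix $A$, $\eta$ and $\delta>0$. The reference instance has a dataset and target with the following property. Every attack of cost at most $A^{-(1-\eta)n/2-\delta n}$ leaves an $\iota$-NE that plays the target joint action with probability $o(1)$ as $n\to\infty$.*

Together with Corollary 4, this gives a sharp threshold in the exponent. Above it, the attacker controls every learner at every observation. Below it, even Nash learners can avoid the target almost always.

Finally, a cheap attack that works on all rewards needs strongly correlated observations. Following Anari, Liu, and Oveis Gharan (2020), call the sensors *$\lambda$-spectrally independent* if, for all real functions $f_i$,
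$$\operatorname{Var}_\mu\Big(\sum_if_i(\phi_i(s))\Big)\le\lambda\sum_i\operatorname{Var}_\mu f_i(\phi_i(s)).$$
Independent observations satisfy this with $\lambda=1$, and all sensors satisfy it with $\lambda=n$.

**Theorem 11.** *For $\lambda$-spectrally independent sensors,*
$$c_{\rm CCE}\ge\frac{2}{\lambda+6}\,A^{-3-(1-\eta)\lambda/2}.$$
*For each integer $2\le\lambda\le n$, some such sensors have $c_{\rm CCE}\le4A^{2-(1-\eta)\lambda/2}$.*

A designer can therefore remove the exponential saving by sharing one state estimate among all learners, or by keeping their observations weakly correlated. Like our other lower bounds, this concerns worst-case rewards. A particular game may still be cheap to attack.

## 5 Conclusion

We showed that small differences between the learners' observations reduce the worst-case cost of reward poisoning from a constant per record to about $A^{-n/2}$. This rate is optimal over all sensors for CCE and CE learners. Security analyses that assume a common state can therefore overstate the attacker's cost exponentially. We leave open whether Theorem 8 holds for Nash learners under all sensors, and what happens when policies use observation histories.

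## Appendix

Write $R^\dagger$ for the poisoned MLE and $\Delta$ for its difference from the original MLE. Let $D_i(s)=\sum_{\mathbf a}|\Delta_i(s,\mathbf a)|$. On a balanced dataset, the triangle inequality gives
$$\sum_s\mu(s)\sum_iD_i(s)\le2bA^nc.\tag{4}$$
In all lower bounds the target is the rule $\mathbf 0$.

### A. Proofs for Sections 2 and 3

**Proof of Lemma 1.** Suppose $\sigma$ is not the point mass on $\pi^\dagger$, and let $v$ be the first cell that deviates with positive probability. Given that $v$ deviates, its gain from switching to $\pi^\dagger(v)$ is at least $\iota$. So $\sigma$ is not an $\iota$-CCE. An exact Nash equilibrium exists, so the point mass belongs to all three classes. For the last claim, eliminate non-target actions cell by cell in the given order. ∎

**Proof of Proposition 2.** Let $v=(i,o)$ be the first cell where $\pi$ differs from $\pi^\dagger$, and let $s\in v$. The joint action $\pi(s)$ is active for $i$, and it remains active when $i$ switches to the target. By (2), the reward is at most $b-2by_i(s)$ before the switch and at least $-b+2bx_i(s)$ after it. The gain is therefore at least $2b\,\mathbb E[x_i+y_i-1\mid v]\ge\iota$.

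In a balanced dataset, a fraction $A^{-\ell_i(s)}$ of the records at $s$ are active with $i$ on target, and a fraction $(A-1)A^{-\ell_i(s)}$ are active with $i$ off target. Their rewards move by at most $2bx_i(s)$ and $2by_i(s)$, respectively. ∎

**Proof of Proposition 3.** (a) Give cell $(i,o)$ the number $v=i+no$, which respects the order. State $s$ lies in cells $s,\dots,s+n-1$, and the rank of $v$ there is $v-s+1$. Cells $v<n$ are contained in $\{s<n\}$.

For $v\ge n$, the ranks over the states of $v$ are $j,j+1,\dots,n$ for some $j\ge1$. At most a $k/n$ fraction of these are at most $k$. By smoothness, their conditional probability is at most $e^\beta k/n\le(1-\eta)/2$.

(b) Cells with $o<w$ or $o>T$ are contained in the stated set. For any other cell $(i,o)$, the conditional law of $\xi$ is its prior reweighted by $f(o-\xi_i)$, where $f$ is the law of $\theta$. It thus has density at most $e^\beta$ with respect to the prior.

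Under the prior, write $\xi_j=F^{-1}(u_j)$, where $F$ is the noise distribution function and the $u_j$ are independent and uniform on $[0,1]$. If $u_j<u_i-\zeta$, then $\xi_j<\xi_i$, so $j$ has smaller rank than $i$. Hence
$$\Pr(\ell_i\le k)\le\zeta+\int_0^1\Pr(\mathrm{Bin}(n-1,u)<k)\,du=\zeta+k/n.$$
Multiplying by $e^\beta$ gives at most $(1-\eta)/2$. ∎

**Proof of Theorem 5.** At each $(h,s)$, at most a $p^{\ell-1}$ fraction of the records are active for the learner of rank $\ell$. Sum over $\ell>k$ outside $B$ and over all $\ell$ in $B$. Adding $np^n$ for the target joint action gives the cost bound.

Fix a plausible game and a sequence $\sigma$ that follows $\pi^\dagger$ after period $h$. Every later reward lies in $[b-\rho,b]$, so continuation values differ across states by at most $(H-h)\rho$. Each difference of two $Q_h^\sigma$ values is therefore within $(H-h+2)\rho\le(H+1)\rho$ of the corresponding difference of $R_h^\dagger$ values.

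The distribution $d_h^\sigma$ is either $\mu$ or a mixture of plausible transition distributions. After multiplication by $d(v)$, the depth inequality is linear in $d$. So $d_h^\sigma$ has depth $k$ outside $B$, whatever was played earlier.

The proof of Proposition 2 now gives a gain of at least $2b\eta$ under $R_h^\dagger$. Raising the rewards of the target joint action only increases this gain. Under $Q_h^\sigma$ the gain is at least $2b\eta-(H+1)\rho=\iota$, so $\pi_h^\dagger$ is sequentially dominant. Backward induction with Lemma 1 shows that $\pi^\dagger$ is the unique Markov $\iota$-CCE. ∎

### B. Proofs for Section 4.1

**Proof of Theorem 6.** Proposition 2 gives $c_{\rm SD}\le\kappa$. Conversely, consider an attack on the opposed dataset that makes $\mathbf 0$ the unique $\iota$-CCE. In particular, $G_v(a',\mathbf 0)<\iota$ for all $v$ and $a'$.

For a nonempty set $W$ of cells, let $\sigma_W$ play independent uniform actions on $W$ and $0$ elsewhere. We claim that some $v\in W$ satisfies
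$$\mathbb E_{\sigma_W}[G_v(0,\pi)\mid\pi(v)\ne0]\ge\iota.\tag{5}$$
To see this, mix $\sigma_W$, with weight $t>0$, into the point mass on $\mathbf 0$. The mixture is not an $\iota$-CCE. For $a'\ne0$, its conditional gain tends to $G_v(a',\mathbf 0)<\iota$ as $t\to0$. For small $t$ the violated constraint must therefore have $a'=0$, and that violation is (5).

Start with all cells, and repeatedly remove a cell satisfying (5). Order the cells by time of removal. For this order, define $x_i(s),y_i(s)\in[0,1]$ as follows:

- $-b+2bx_i(s)$ is the mean of $R_i^\dagger(s,\cdot)$ over active joint actions with $a_i=0$;
- $b-2by_i(s)$ is its mean over active joint actions with $a_i\ne0$.

Then (5) is exactly the constraint in (1). Counting the two kinds of active joint actions gives
$$D_i(s)\ge2bA^{n-\ell_i(s)}\big(x_i(s)+(A-1)y_i(s)\big).$$
By (4), $c\ge\kappa$.

For dominance, applying (2) to every record with $x=1$ and $y=\eta$ gives the upper bound. For the lower bound, define $x_i,y_i$ as above using all joint actions. Dominance implies $\mathbb E[x_i+y_i]\ge1+\eta$, and hence $\mathbb Ey_i\ge\eta$. Each learner then costs at least $\mathbb E[x_i+(A-1)y_i]/A\ge(1+(A-1)\eta)/A$. ∎

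**Proof of Theorem 7.** Given a feasible solution of (1), let $x_\ell,y_\ell$ be the $\mu$-averages of the weights of the learner with rank $\ell$. Multiply each constraint by $\mu(v)$ and sum over cells. This gives $\sum_\ell(x_\ell+y_\ell)\ge(1+\eta)n$ with the same objective value, so $\kappa\ge\kappa_{\min}$.

Let $j=\lceil(1-\eta)n/2\rceil+1\le n$. Ranks above $j$ contribute at most $2(n-j)\le(1+\eta)n-2$ to the sum. The remaining two units cost at least $A^{-j}$ each, which proves the first inequality.

Ordering cells by learner, with $x=1$ and $y=\eta$, gives the upper bound. Public sensors require $x_i(s)+y_i(s)\ge1+\eta$ for every $i$ and $s$, so this choice is optimal for them.

For staggered sensors with uniform $\mu$, use $x=y=1$ on the first and last $n-1$ states. Elsewhere assign weights by rank, using a minimizer for $\kappa_{\min}$. Each cell either has every rank exactly once or contains only boundary states. The solution is thus feasible, and its value is at most $\kappa_{\min}+4n/T$. ∎

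For Theorem 8 we need a game with many equilibria that remain stable when about half of the learners leave. The following lemma uses the standard random coding argument for erasures. For a joint action $z$ and a set $J$ of learners, let $z^J$ equal $z$ on $J$ and $0$ elsewhere.

**Lemma 12.** *Fix $A$ and $\gamma,\varepsilon\in(0,1)$. For all large $n$ there are a set $Z$ of joint actions and a random joint action $z$ such that $z^J\in Z$ for every $J$, and $\Pr(z_i=a)\ge1/(2A)$ for every $i$ and $a\neq0$. Moreover, whenever $i\in J$ and $|J|\ge\gamma n$, there is an event $E$ of probability at least $1-\varepsilon$ such that:*

1. *on $E$, if $z_i\ne0$, then changing coordinate $i$ of $z^J$ to another nonzero action gives a joint action outside $Z$;*
2. *$\Pr(E,\ z^{J\setminus\{i\}}=u)\le A^{-(\gamma-\varepsilon)n}$ for every $u$.*

*Proof.* Put $q=A-1$, $\alpha=q/A$ and $\tau=\min(\varepsilon/5,\gamma/8)$. Let $m=\lfloor(\alpha\gamma-2\tau)n\rfloor$ and $M=\lceil q^{m-\tau n}\rceil$. We need a list of $M$ words in $\{1,\dots,q\}^n$ with two properties:

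- every symbol has frequency at least $1/(2q)$ in every coordinate;
- on any $m$ coordinates, all but $\varepsilon M/2$ of the words differ from every other word.

For $q=1$ we have $M=1$, and both are trivial. Otherwise draw the words independently and uniformly. On $m$ given coordinates, each word repeats an earlier one with conditional probability at most $q^{-\tau n}\le\varepsilon/8$. By Hoeffding's inequality, there are more than $\varepsilon M/4$ repeats with probability at most $e^{-\varepsilon^2M/32}$. The number of non-unique words is at most twice the number of repeats. Since $M$ is exponential in $n$, a union bound over coordinate sets gives the second property with probability tending to one. Hoeffding's inequality gives the first in the same way.

Let $Z$ be the set of joint actions that agree with some word on all their nonzero coordinates. To draw $z$, choose a uniform word from the list and independently set each coordinate to $0$ with probability $1/A$. Then $z^J\in Z$, and $\Pr(z_i=a)\ge\alpha/(2q)=1/(2A)$.

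Let $j=|J|-1$, and let $I$ be the support of $z^{J\setminus\{i\}}$. Let $E$ be the event that $\big||I|-\alpha j\big|\le\tau n$ and no other word agrees with the chosen word on $I$. For large $n$, the first condition implies $|I|\ge m$ and fails with probability at most $\varepsilon/2$. Since $I$ is independent of the chosen word, $\Pr(E)\ge1-\varepsilon$. Claim 1 follows from the uniqueness in $E$.

On $E$, the value $u$ determines both $I$ and the chosen word. Its probability is therefore at most
$$M^{-1}q^{|I|}A^{-j}\le q^{\alpha(j+1-\gamma n)+4\tau n+1}A^{-j}\le A^{-\gamma n+4\tau n+2},$$
where we used $j+1\ge\gamma n$. This proves claim 2 for large $n$. ∎

**Proof of Theorem 8.** Choose $\varepsilon>0$ so that $(3A+1)\varepsilon\le\delta$ and $\gamma:=(1+\eta)/2-3A\varepsilon>0$. Take $Z$ and $z$ from Lemma 12. Give learner $i$ reward $b$ if $a_i\ne0$ and $\mathbf a\in Z$, and $-b$ otherwise. Suppose an attack makes $\mathbf 0$ the unique $\iota$-CE.

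For a nonempty set $W$ of cells, let each cell $(i,o)\in W$ play $z_i$, and let all other cells play $0$. Mix this distribution into the point mass on $\mathbf 0$ with a small weight. As in Theorem 6, all constraints conditioned on action $0$ hold. Hence some $v=(i,o)\in W$ has actions $a\ne0$ and $a'\ne a$ with
$$\mathbb E[G_v(a',\pi)\mid z_i=a]\ge\iota.$$
Remove such cells one at a time, starting from the set of all cells. For $s\in v$, let $g_i(s)$ be this conditional gain in state $s$, evaluated when $v$ is removed. Summing over cells gives
$$\iota n\le\sum_s\mu(s)\sum_ig_i(s).\tag{6}$$

When $v$ is removed, the joint action at $s$ is $z^J$, where $J$ is the set of learners whose cells at $s$ are still in $W$. For fixed $s$, the size $|J|$ takes each value $1,\dots,n$ once. Fewer than $\gamma n$ learners have $|J|<\gamma n$, and for them we use $g_i(s)\le2b$.

For the others, the original gain is $-2b$ on $E$ by claim 1, and $\Pr(E^c\mid z_i=a)\le2A\varepsilon$. Claim 2 bounds the effect of the attack on $E$, so
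$$g_i(s)\le-2b+8bA\varepsilon+2A^{1-(\gamma-\varepsilon)n}D_i(s).$$
Substituting in (6) and using (4),
$$\eta n\le(2\gamma-1+4A\varepsilon)n+2A^{1+(1-\gamma+\varepsilon)n}c.$$
Since $2\gamma-1+4A\varepsilon=\eta-2A\varepsilon$, we obtain $c\ge\varepsilon nA^{-(1-\gamma+\varepsilon)n}$. Finally, $1-\gamma+\varepsilon\le(1-\eta)/2+\delta$. ∎

**Proof of Proposition 9.** Let $F(\pi)=\sum_v\mu(v)\mathbf 1\{\pi(v)\ne0\}$ and $\alpha=1-1/A$. An exact CCE is defined by the linear constraints $\mathbb E_\sigma G_v(a',\pi)\le0$. By linear programming duality, there are $\nu_{v,a'}\ge0$ with
$$\sum_{v,a'}\mu(v)\nu_{v,a'}G_v(a',\pi)\ge F(\pi)-\chi n\quad\text{for all }\pi.\tag{7}$$

Let each cell independently start at a uniform action and redraw it once. The redraw occurs at an exponential time of rate $\nu_v=\sum_{a'}\nu_{v,a'}$, and the new action has law $\nu_{v,\cdot}/\nu_v$. Cells with $\nu_v=0$ never redraw. Let $f(t)$ be the expectation of $F$ at time $t$, so that $f(0)=\alpha n$.

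Take expectations in (7) at time $t$. A cell that has already redrawn contributes zero on the left, since its action has the same law as its deviation. The left side is thus the rate at which the $\mu$-weighted gains from redraws accrue. It tends to zero, so $f(\infty)\le\chi n$. Let $t^*\le\infty$ be the first time with $f(t^*)\le\chi n$. Integrating (7) shows that the expected total gain up to $t^*$ is nonnegative.

The original rewards contribute $2b(f(t^*)-f(0))\le-2b(\alpha-\chi)n$ to this gain. To bound the contribution of $\Delta$, condition on all redraw times and new actions. Consider the $\ell$-th redraw among the cells at $s$, made by learner $i$. Its expected contribution has two bounds:

- It is at most $A^{\ell-n}D_i(s)$, because $n-\ell$ other learners are still uniform.
- It is at most $4b\alpha$. Indeed, $\Delta_i\in[0,2b]$ when $a_i=0$ and $\Delta_i\in[-2b,0]$ otherwise, so a redraw from action $0$ contributes nothing positive.

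Use the first bound for $\ell\le j:=\lceil(1/2+\chi)n\rceil+1\le n$ and the second for $\ell>j$. By (4),
$$(\alpha-\chi)n\le A^jc+2\alpha(n-j)\le A^jc+(\alpha-\chi)n-1,$$
where we used $\alpha\ge1/2$. Hence $c\ge A^{-j}$. ∎

### C. Proofs for Section 4.2

**Proof of Theorem 10.** (a) Pay everyone $b$ if the actions sum to $1$ modulo $A$, and $-b$ otherwise. Each state has $A^{n-1}$ strict equilibria, none equal to the target. The states decouple, so the attack must destroy all of them.

Destroying one requires a total change of at least $2b+\iota$ in two entries $R_i(s,(\cdot,a_{-i}))$ of some learner $i$. Each pair $(i,a_{-i})$ belongs to only one of these equilibria. By (4), $c\ge(1+\eta)/A$.

(b) We may assume that $\delta$ is small. Put $\varepsilon=\delta/3$, $\gamma=(1+\eta)/2-2\varepsilon$ and $m=\lceil\sqrt n\rceil$. Number the cells as in the proof of Proposition 3, and say that state $s$ *covers* cells $s,\dots,s+n-1$. Split the cells into consecutive blocks of size $m$, leaving fewer than $m$ cells at the end.

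If $s$ covers the whole block of $v$, pay $v$ the reward $b$ when the block's actions sum to $1$ modulo $A$, and $-b$ when they do not. All other rewards are $0$. Fix an attack. Draw a rule $z$ independently across blocks, uniformly subject to every block summing to $1$.

For $2n\le t\le T-2n$, let $U_t$ be the union of the blocks that meet the cells covered by $t$. This is an interval of at least $n$ cells, each containing $n$ states. For $v\in U_t$, call $s\in v$ *good* if it covers the block of $v$ and at least $\gamma n$ cells of $U_t$.

The first condition fails for $m-1$ states of $v$. For the second, choose $u$ with $v\in[u,u+n-1]\subseteq U_t$. State $s$ covers $n-|s-u|$ of these cells, and the states of $v$ are $n$ consecutive integers that include $u$. So the second condition fails for at most $\gamma n$ states. For large $n$, the conditional probability of a state that is not good is thus at most
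$$e^{1/n}(\gamma+m/n)\le(1+\eta)/2-\varepsilon.$$

A good state $s$ covers at least $\gamma n/m-3$ whole blocks of $U_t$ other than that of $v=(i,o)$. Let $Y_{t,v,s}$ be the largest $|\Delta_i(s,\mathbf a)|$ over joint actions that agree with $z$ on those blocks. A fixed joint action agrees with $z$ on each block with probability at most $A^{1-m}$, independently across blocks. Hence
$$\mathbb E\,Y_{t,v,s}\le A^{-\gamma n+O(\sqrt n)}D_i(s).$$

Call $t$ *protected* if the sum of $Y_{t,v,s}$ over $v\in U_t$ and good $s\in v$ is below $2b\varepsilon$. Suppose $t$ is protected and all cells of $U_t$ follow $z$. A deviation by $v\in U_t$ gains at most $-2b+2Y_{t,v,s}$ in a good state and at most $2b$ elsewhere. Its expected gain is therefore less than $2b(\eta-2\varepsilon)+4b\varepsilon=\iota$, whatever the cells outside $U_t$ do.

All states in the sum satisfy $|s-t|\le2n$, so $\mu(t)\le e\mu(s)$. By Markov's inequality and (4), the expected mass of states that are not protected, including boundary states, is at most
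$$A^{-n}+e(4n+1)\varepsilon^{-1}A^{(1-\gamma)n+O(\sqrt n)}c=o(1).$$

Fix a $z$ that meets this bound. Hold all cells of $U_t$ at $z$ for every protected $t$, and let the remaining cells play a mixed Nash equilibrium of the resulting finite game. This is an $\iota$-NE. Each protected state covers a block that sums to $1$, so its joint action is not the target. ∎

**Proof of Theorem 11.** By Theorem 6 it suffices to bound $\kappa$. Take a feasible solution of (1). Let $W$ be the shortest prefix of its order with $m:=\sum_{v\in W}\mu(v)\ge1$, so that $m<2$. Let $X(s)$ count the cells of $W$ containing $s$. These cells have ranks $1,\dots,X(s)$.

The variable $X$ is a sum of indicators, one per observation. Hence $\mathbb EX=m$ and $\mathbb EX^2\le m^2+\lambda m\le\Lambda m$, where $\Lambda=\lambda+2$.

Put $j=\lceil(1-\eta)\Lambda/2\rceil+1$. Summing the constraints over $W$ shows that the expected total weight $x+y$ on ranks at most $j$ is at least
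$$\omega:=(1+\eta)m-2\,\mathbb E(X-j)_+.$$
For $L\ge2j$ we have $(X-j)_+\le(1-2j/L)X+jX^2/L^2$. Indeed, the right side is nonnegative and exceeds $X-j$ by $j(X/L-1)^2$. There are two cases:

- If $2j\le\Lambda$, take $L=\Lambda$. Then $\omega\ge2j/\Lambda-(1-\eta)\ge2/\Lambda$.
- If $2j>\Lambda$, take $L=2j$. Then $\omega\ge1+\eta-\Lambda/(2j)\ge1/j$.

In both cases $\omega\ge2/(\lambda+6)$. Each unit of this weight costs at least $A^{-j}$, and $j\le(1-\eta)\lambda/2+3$. This proves the lower bound.

For the upper bound, use the reference instance for $\lambda$ learners. Give the other learners constant sensors and put their cells last. These sensors are $\lambda$-spectrally independent by the Cauchy–Schwarz inequality. The added learners always have rank above $\lambda$, so the depth is preserved and (3) gives the claim. ∎
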